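# Reconstruction of ε-Pareto trajectories for nonconvex control problems with Bolza and maximum running cost

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider finite horizon control problems with two objectives, a Bolza cost and a maximum running cost $\max\psi$, whose velocity sets need not be convex. In the Hamilton-Jacobi-Bellman approach, a trajectory is recovered by minimizing an auxiliary value function one time step $h$ ahead. We determine how far from Pareto optimal the result can be when the value function is exact and only the original control values are used. If $\psi$ is $C^{1,\gamma}$ and the other data are locally Lipschitz, the error is $O(h^{\gamma/(1+\gamma)})$ for every compact control set and $O(h^\gamma)$ for a control with two values. As bounds that are uniform over bounded sets of initial data, both are sharp, the first one already for three values. If $\psi$ is only Lipschitz, the procedure need not converge. Finally, a minimization $1+\mu$ steps ahead has order one for all Lipschitz costs as soon as $\mu$ is at least Schneider's nonconvexity index of the velocity sets. For constant velocity sets, no smaller $\mu$ guarantees uniform convergence.

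**KEYWORDS**

Bi-objective optimal control; Maximum running cost; Trajectory reconstruction; ε-Pareto solutions; Error estimates.

## 1 Introduction

The Dynamic Programming approach solves a control problem in two stages. First the value function is computed from a Hamilton-Jacobi-Bellman (HJB) equation, which is possible for Bolza costs [5], maximum running costs [6] and state constraints [1]. Then a trajectory is reconstructed by choosing, at each time step, a control that makes the value at the next point as small as possible. Constructions of optimal trajectories from the value function are studied in [7, 15]. For maximum running costs, the convergence of one-step procedures is studied in [2, 3] with convex velocity sets.

This approach was extended to multi-objective problems in [9]. Chorobura and Zidani [8] treat one Bolza cost and one maximum running cost without convexity. They describe the Pareto front of the convexified problem through an auxiliary value function $w$. They also propose to obtain ε-Pareto solutions of the original problem by reconstruction from $w$, and illustrate this on a pest control model with controls in $\{0,1\}$. However, the result behind this proposal [8, Theorem 6.1] assumes that the auxiliary problem has a minimizer among the original trajectories, which can fail without convexity.

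This leads to the following question. *If the reconstruction uses only the original control values, does it produce ε-Pareto solutions, and for which ε?*

Known approximation results do not answer it. Relaxed trajectories can be approximated by Euler polygons of the nonconvex system [11], even with error $O(h)$ [17, 18], and sum-up rounding of a given relaxed control has the same order [16]. These results show that $w$ is within $O(h)$ of the value function of the time-discrete problem. But a greedy policy can pay an error in the value function at every step, see for instance [12], so the resulting bound is only $O(1)$. The extremal shift method [13] avoids this difficulty by using a different feedback.

In this paper we answer the question. The table gives the worst-case error over bounded sets of initial data, for exact $w$ and locally Lipschitz dynamics and Bolza cost.

| Regularity of $\psi$ | Two control values | Three values, or any compact set |
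|---|---|---|
| $C^{1,1}$ | $h$ | $h^{1/2}$ |
| $C^{1,\gamma}$, $0<\gamma<1$ | $h^{\gamma}$ | $h^{\gamma/(1+\gamma)}$ |
| Lipschitz | need not tend to $0$ | need not tend to $0$ |

The loss of order comes from the maximum cost. The function $w$ charges a temporary overshoot of $\psi$ in the same way as a permanent loss. A third control can therefore be preferred at every step because it avoids one overshoot, although its own losses add up.

We also show that order one is recovered, for all Lipschitz costs and with the same $w$, by looking a bounded number of steps ahead. The threshold is the nonconvexity index of Schneider [19]. The use of Carathéodory's theorem to extract one full step of an original control from a few relaxed steps is due to Sandberg [17, 18], and we use it in Lemma 5.2 and Theorem 7.1.

Section 2 recalls the notions of optimality, and Section 3 states the problem. The reconstruction is defined in Section 4. Sections 5 and 6 contain the two error estimates, and Section 7 treats the look-ahead rule. The examples of Section 8 show that the estimates are sharp. Section 9 gives final comments.

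**Notations** We write $a\vee b=\max(a,b)$ and $\mathbf 1=(1,1)$. Inequalities between vectors are componentwise, and $\operatorname{co}V$ is the convex hull of $V$. The letter $C$ denotes constants that may change from line to line. They depend on the data and on a bound for the initial conditions, but not on the time step or on the tolerance $\delta$ introduced below.

## 2 Pareto optimality

Let $Z\subset\mathbb R^2$ be a nonempty bounded set of objective values.

**Definition 2.1** ([14]). *Let $\varepsilon\ge0$. A point $a\in Z$ is ε-Pareto if there is no $a'\in Z$ with $a'\le a-\varepsilon\mathbf 1$ and $a'\ne a-\varepsilon\mathbf 1$. The Pareto front of $Z$ is the set of its $0$-Pareto points.*

Given a target $z\in\mathbb R^2$, define
$$\chi_z(a)=(a_1-z_1)\vee(a_2-z_2),\qquad e_z(a)=\chi_z(a)-\inf_Z\chi_z .$$

**Proposition 2.2.**

*(i) Every $a\in Z$ is ε-Pareto for all $\varepsilon>e_z(a)$.*

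*(ii) Let $z$ belong to the Pareto front of $\overline Z$. Then $a\le z+e_z(a)\mathbf 1$ for all $a\in Z$, and $e_z(a^j)\to0$ implies $a^j\to z$.*

*Proof.* (i) If $a'\in Z$ and $a'\le a-\varepsilon\mathbf 1$, then $0\le e_z(a')\le e_z(a)-\varepsilon$.

(ii) The only point of the compact set $\overline Z$ where $\chi_z\le0$ is $z$. Hence $\inf_Z\chi_z=0$, and both assertions follow. □

## 3 Problem statement

Let $U\subset\mathbb R^M$ be nonempty and compact, and let $T>0$. For a measurable control $\mathbf u$ with values in $U$, let $\mathbf y$ solve
$$\dot{\mathbf y}(s)=f(\mathbf y(s),\mathbf u(s)),\qquad \mathbf y(t)=x\in\mathbb R^N .$$
The two objectives are
$$\Phi(t,x;\mathbf u)=\varphi(\mathbf y(T))+\int_t^T\ell(\mathbf y(s),\mathbf u(s))\,ds,\qquad \Psi(t,x;\mathbf u)=\max_{s\in[t,T]}\psi(\mathbf y(s)).$$
We make the following assumptions.

**(H₁)** $f$ is continuous, locally Lipschitz in $x$ uniformly in $u$, and of at most linear growth in $x$.

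**(H₂)** $\varphi$ is locally Lipschitz.

**(H₃)** $\ell$ is continuous, and locally Lipschitz in $x$ uniformly in $u$.

**(H₄)** $\psi$ is locally Lipschitz.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies
$$\omega(as)\le a\,\omega(s)\quad(a\ge1),\qquad s\le C\omega(s)\quad(0\le s\le T).\tag{1}$$
Sections 5 and 6 require more regularity of $\psi$ only.

**(H$_\omega$)** $\psi$ is $C^1$, and on each bounded set $|\nabla\psi(x)-\nabla\psi(x')|\le C\omega(|x-x'|)$.

The system is autonomous, so we take $0$ as initial time. Put $J(\mathbf u)=(\Phi,\Psi)(0,x;\mathbf u)$, and let $Z(x)$ be the set of these vectors. We call $\mathbf u$ an ε-Pareto solution if $J(\mathbf u)$ is ε-Pareto in $Z(x)$.

By the Filippov-Ważewski theorem [4], the trajectories obtained by convexifying $(f,-\ell)(x,U)$ are exactly the uniform limits of original trajectories. Thus the Pareto front $\mathcal F^\#(x)$ of the convexified problem is the Pareto front of $\overline{Z(x)}$.

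## 4 Auxiliary control problem and trajectory reconstruction

The auxiliary value function of [8] is
$$w(t,x,z)=\inf_{\mathbf u}\ \big(\Phi(t,x;\mathbf u)-z_1\big)\vee\big(\Psi(t,x;\mathbf u)-z_2\big).$$
It is unchanged by convexification. The *error* of a control is
$$e(\mathbf u)=e_z(J(\mathbf u))=\chi_z(J(\mathbf u))-w(0,x,z).$$

Fix $z_2$. For $X=(y,\zeta)\in\mathbb R^{N+1}$ write $w(t,X)=w(t,y,\zeta,z_2)$ and
$$F(X,u)=(f(y,u),-\ell(y,u)),\qquad G(X)=\varphi(y)-\zeta,\qquad g(X)=\psi(y)-z_2 .$$
From now on a trajectory is a solution of $\dot Y=F(Y,\mathbf u)$, parametrized by elapsed time. Then $w(t,X)$ is the infimum of $G(Y(T-t))\vee\max_{[0,T-t]}g(Y)$ over the trajectories with $Y(0)=X$. In particular $w\ge g$ and $w(T,\cdot)=G\vee g$.

For $(x,z)$ in a bounded set, all the points and trajectories used below stay in a bounded set. After a smooth cutoff, we may therefore assume in the proofs of the upper bounds that $F$ is bounded and that the Lipschitz conditions and (H$_\omega$) hold globally. By Gronwall's lemma, $w$ is then Lipschitz in $(t,X)$.

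Let $h=T/n$ and $t_k=kh$. Call a trajectory $Y^*$ from $(t,X)$ *almost optimal* if its control is piecewise constant and its cost is at most $w(t,X)+h^2$. Such trajectories exist by density, and they satisfy
$$g(Y^*(s))\le w(t+s,Y^*(s))\le w(t,X)+h^2 .\tag{2}$$
Let $Y$ be any other trajectory, and let $0\le s_1\le s_2\le T-t$. Concatenation of controls and (2) give
$$w(t+s_1,Y(s_1))\le \max_{[s_1,s_2]}g(Y)\ \vee\ \Big(w(t,X)+h^2+C|Y(s_2)-Y^*(s_2)|\Big).\tag{3}$$

Given $u_0,\dots,u_{n-1}\in U$, let $\mathbf u^h=u_k$ on $[t_k,t_{k+1})$, and set
$$X_0=(x,z_1),\qquad X_{k+1}=X_k+hF(X_k,u_k),\qquad c_k=w(t_k,X_k),\qquad \bar c_k=\max_{i\le k}c_i .$$
We have $g(X_k)\le c_k$ and $G(X_n)\le c_n$, and the Euler scheme has error $O(h)$. Hence
$$e(\mathbf u^h)\le\bar c_n-c_0+Ch,\qquad |c_{k+1}-c_k|\le Ch .\tag{4}$$
Finally, define
$$m(t,X)=\min_{u\in U}w\big(t+h,X+hF(X,u)\big).$$

**Definition 4.1.** *The control $\mathbf u^h$ is a one-step reconstruction with tolerance $\delta\ge0$ if*
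$$c_{k+1}\le\big(\bar c_k\vee m(t_k,X_k)\big)+\delta\qquad\text{for }0\le k<n.\tag{5}$$
*It is exact if $\delta=0$.*

**Remark 4.2.** Condition (5) holds with $\delta=0$ if $u_k$ minimizes $w(t_{k+1},X_k+hF(X_k,u))$. It also holds if $u_k$ minimizes the maximum of this quantity and $g(X_k)$, or of this quantity and $\max_{i\le k}g(X_i)$. Ties may be broken arbitrarily. If $w$ is replaced by an approximation with uniform error $\delta/2$, these rules have tolerance $\delta$. The results of Sections 5, 6 and 8 thus cover all three rules.

## 5 ε-Pareto solutions for a compact control set

Let $\tau_h>0$ be the solution of $\tau_h\,\omega(\tau_h)=h$. For $\omega(s)=s^\gamma$ we have $\omega(\tau_h)=h^{\gamma/(1+\gamma)}$.

**Theorem 5.1.** *Assume (H₁)-(H₄) and (H$_\omega$). Every one-step reconstruction with tolerance $\delta$ satisfies*
$$e(\mathbf u^h)\le C\omega(\tau_h)+n\delta,$$
*uniformly for $(x,z)$ in bounded sets.*

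On a bounded set, every $C^1$ function satisfies (H$_\omega$) for some modulus. So, by Proposition 2.2, if $\psi$ is $C^1$ and $z\in\mathcal F^\#(x)$, exact reconstructions satisfy $J(\mathbf u^h)\to z$.

The theorem follows from a bound on the loss in one step.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, if $h$ is small and $t+\tau_h\le T$, then*
$$m(t,X)\le w(t,X)+Ch\,\omega(\tau_h).$$

*Proof.* Put $\tau=\tau_h$, $q=N+2$, $c=w(t,X)$ and $p=\nabla g(X)$. Since $h/\tau=\omega(\tau)\to0$, we may assume $\tau\ge2qh$. Let $Y^*$ be almost optimal from $(t,X)$, with control $\mathbf u^*$.

**Step 1.** We move a part of $\mathbf u^*$ to the beginning. Let $E\subset[0,\tau]$ be a finite union of intervals of total length $qh$. By Carathéodory's theorem,
$$\int_EF(X,\mathbf u^*(s))\,ds=\sum_{i=1}^q s_iF(X,v_i),\qquad v_i\in\mathbf u^*(E),\quad s_i\ge0,\quad\sum_i s_i=qh .$$
We may assume $s_1\ge h$. Let $Y$ start at $X$, use $v_1,\dots,v_q$ for the durations $s_1,\dots,s_q$, and then use the pieces of $\mathbf u^*$ on $[0,\tau]\setminus E$ in their original order. Define
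$$\sigma(s)=qh+\big|[0,s]\setminus E\big|,\qquad \rho(s)=\int_{E\cap[s,\tau]}F(X,\mathbf u^*(r))\,dr,\qquad \Delta=Y\circ\sigma-Y^*-\rho .$$
Then $|\rho|\le Ch$ and $|\Delta(0)|\le Ch^2$. Outside $E$ we have $\dot\Delta=F(Y\circ\sigma,\mathbf u^*)-F(Y^*,\mathbf u^*)$, so $|\dot\Delta|\le C(|\Delta|+h)$. On $E$ we have $\dot\Delta=F(X,\mathbf u^*)-F(Y^*,\mathbf u^*)$, so $|\dot\Delta|\le C\tau$. Gronwall's lemma gives $|\Delta|\le Ch\tau$ on $[0,\tau]$.

In particular $|Y(\tau)-Y^*(\tau)|\le Ch\tau$. Since $|Y(h)-X-hF(X,v_1)|\le Ch^2$, inequality (3) yields
$$m(t,X)\le\Big(c\vee\max_{[0,\tau]}g(Y)\Big)+Ch\tau .\tag{6}$$
Both trajectories stay within $C\tau$ of $X$. Hence (1), (2) and (H$_\omega$) give
$$g(Y(\sigma(s)))\le c+p\cdot\rho(s)+Ch\,\omega(\tau)\qquad(0\le s\le\tau).\tag{7}$$
Note that $\sigma$ maps $[0,\tau]$ onto $[qh,\tau]$. By (6), it remains to choose $E$ so that $g(Y)\le c+Ch\,\omega(\tau)$ on $[0,\tau]$.

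**Step 2.** Fix $C_0$ such that $g$ varies by at most $C_0h$ along any trajectory during a time $qh$. Suppose that $g(X)\le c-C_0h$, and take $E=[0,qh]$. Then $g(Y)\le c$ on $[0,qh]$. For $s\ge qh$ we have $\sigma(s)=s$ and $\rho(s)=0$, so (7) gives the required bound.

**Step 3.** Suppose that $g(X)>c-C_0h$. By (2),
$$\int_0^\tau p\cdot F(X,\mathbf u^*(s))\,ds\le g(Y^*(\tau))-g(X)+C\tau\omega(\tau)\le C_1h .$$
Let $C_2$ be a bound for $|\nabla g|\,|F|$, and put
$$\lambda=2(C_1+qC_2)\,\omega(\tau),\qquad S=\{s\in[0,\tau]:\ p\cdot F(X,\mathbf u^*(s))\le\lambda\}.$$
If $|S|<qh$, the integral above would exceed $\lambda\tau/2-qC_2h=C_1h$. So $|S|\ge qh$, and we can choose $E\subset S$.

Then $p\cdot\rho\le qh\lambda$, and (7) gives the bound on $[qh,\tau]$. On $[0,qh]$, the inequalities $p\cdot F(X,v_i)\le\lambda$ and $g(X)\le c$ give $g(Y)\le c+qh\lambda+Ch\,\omega(\tau)$. □

*Proof of Theorem 5.1.* The error is bounded, so we may assume that $h$ is small. By (5) and Lemma 5.2,
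$$\bar c_{k+1}\le\bar c_k+Ch\,\omega(\tau_h)+\delta\qquad\text{if }t_k+\tau_h\le T.$$
By (4), the remaining steps add at most $C\tau_h\le C\omega(\tau_h)$. We sum over $k$ and apply the first inequality of (4). □

**Remark 5.3.** Suppose that the second objective is also a Bolza cost satisfying (H₂)-(H₃). Then $X$ has one more component and $g$ disappears from (6). Step 1, with $q=N+3$, $\tau=qh$ and $E=[0,\tau]$, gives a loss of $Ch^2$ per step. For two Bolza costs, exact reconstruction therefore has order one for every compact $U$.

## 6 ε-Pareto solutions for two control values

**Theorem 6.1.** *Assume (H₁)-(H₄) and (H$_\omega$), and let $U$ have two elements. Every one-step reconstruction with tolerance $\delta$ satisfies*
$$e(\mathbf u^h)\le C\omega(h)+n\delta,$$
*uniformly for $(x,z)$ in bounded sets.*

Here we estimate the loss over blocks of steps of variable length. The assumptions of the theorem are in force throughout this section.

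Given $X$, put $p=\nabla g(X)$ and name the two control values $A$ and $B$ so that
$$\lambda:=p\cdot\big(F(X,B)-F(X,A)\big)\ge0 .\tag{8}$$
The first lemma says that, near $X$, spending more time with $A$ lowers $g$ up to a controlled error.

**Lemma 6.2.** *Let $Y$ and $Y^*$ be trajectories from $X$. Let $a(s)$ and $a^*(s)$ be the times they spend with $A$ during $[0,s]$. Put $D=a-a^*$ and $\|D\|_s=\max_{[0,s]}|D|$. There is a constant $C_*$ such that, for $s\le T$,*
$$g(Y(s))-g(Y^*(s))\le-\lambda D(s)+C_*\,\omega(s)\|D\|_s .\tag{9}$$
*Moreover, if $D(s)=0$, then $|Y(s)-Y^*(s)|\le Cs\|D\|_s$.*

*Proof.* Let $H=F(\cdot,A)-F(\cdot,B)$ and $\Delta=Y-Y^*-D\,H(Y^*)$. If $\mathbf u$ is the control of $Y$, then almost everywhere
$$\dot\Delta=F(Y,\mathbf u)-F(Y^*,\mathbf u)-D\,\tfrac{d}{ds}H(Y^*).$$
Thus $|\dot\Delta|\le C(|\Delta|+|D|)$, and $\Delta(0)=0$. Since $|H(Y^*(s))-H(X)|\le Cs$, Gronwall's lemma gives
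$$|Y(s)-Y^*(s)-D(s)H(X)|\le Cs\|D\|_s .$$
This proves the last assertion. Inequality (9) follows because $p\cdot H(X)=-\lambda$ and $|\nabla g-p|\le C\omega(s)$ on the segment from $Y^*(s)$ to $Y(s)$. □

**Lemma 6.3.** *If $t+2h\le T$, then*
$$m(t,X)\le\Big(w(t,X)\vee\max_{u\in U}g(X+hF(X,u))\Big)+Ch\,\omega(h).$$

*Proof.* Let $Y^*$ be almost optimal. During $[0,2h]$ it uses one value $v$ for a time at least $h$. Let $Y$, with control $\mathbf u$, use $v$ on $[0,h]$, then $A$, then $B$, with the same total time for each value as $Y^*$ on $[0,2h]$. By Lemma 6.2, $|Y(2h)-Y^*(2h)|\le Ch^2$.

Up to an error $Ch\,\omega(h)$, the function $g(Y(s))$ equals $g(X)+\int_0^sp\cdot F(X,\mathbf u(r))\,dr$. By (8), the latter is convex on $[h,2h]$. Therefore
$$\max_{[h,2h]}g(Y)\le\big(g(Y(h))\vee g(Y(2h))\big)+Ch\,\omega(h).$$
We conclude by (2) and (3). □

*Proof of Theorem 6.1.* **Step 1.** We define a block starting at an index $k\le n-2$. Name the controls according to (8) at $X=X_k$. Let $Y^*$ be almost optimal from $(t_k,X_k)$, and let $a^*$ be as in Lemma 6.2. Let $j\ge1$ be the smallest integer for which at least one of the following holds:

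(a) $a^*((j+1)h)\ge h$;

(b) $C_*\,\omega((j+1)h)\ge\lambda$;

(c) $k+j=n-1$.

Put $\theta=(j+1)h$. By minimality,
$$j\ge2\quad\Longrightarrow\quad a^*(jh)<h\ \text{ and }\ C_*\,\omega(jh)<\lambda .\tag{10}$$
Let $\beta=h\,\omega(\theta)$ if (a) or (b) holds, and $\beta=h$ otherwise. In both cases $h\theta+h\,\omega(\theta)\le C\beta$. We claim that
$$m(t_{k+i},X_{k+i})\le\big(c_{k+i}\vee(c_k+C\beta)\big)+Ch\,\omega(h)\qquad(0\le i<j).\tag{11}$$

Fix $i$ and put $s=(i+1)h\le jh$. For $v\in U$, the candidate $X_{k+i}+hF(X_{k+i},v)$ is within $Ch\theta$ of $Y(s)$, where $Y$ is the trajectory from $X_k$ with successive controls $u_k,\dots,u_{k+i-1},v$. So we may replace the candidates by these points in the estimates below.

**Step 2.** Suppose that none of $u_k,\dots,u_{k+i-1}$ equals $A$. This includes the case $i=0$.

If (a) holds, let $s^*\le\theta$ be the first time at which $a^*=h$. Then $s^*\ge jh$, trivially for $j=1$ and by (10) otherwise. Let $Y$ use $A$ on $[ih,s]$ and $B$ on the rest of $[0,s^*]$. We have $|D|\le h$ on $[0,s^*]$, $D\ge0$ on $[s,s^*]$, and $D(s^*)=0$. Lemma 6.2, (2) and (3) give
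$$w(t_k+s,Y(s))\le c_k+Ch\,\omega(\theta).$$
The candidate $v=A$ proves (11).

If (a) fails, then $a^*(\theta)<h$. Let $Y$ use $B$ until time $\theta-a^*(\theta)\ge jh$, and then $A$ until time $\theta$. We have $|D|\le h$ on $[0,\theta]$ and $D(\theta)=0$. The same inequalities now give
$$w(t_k+s,Y(s))\le c_k+\lambda h+Ch\,\omega(\theta).$$
We always have $\lambda\le C$, and $\lambda\le C_*\omega(\theta)$ if (b) holds. So $\lambda h\le C\beta$, and the candidate $v=B$ proves (11).

**Step 3.** Suppose that one of $u_k,\dots,u_{k+i-1}$ equals $A$. Then $j\ge2$. For either choice of $v$, (10) gives $a(s)\ge h>a^*(s)$. Hence $D(s)>0$, and
$$-h\le D(r)\le a(s)\le D(s)+h\qquad(0\le r\le s).$$
So $\|D\|_s\le D(s)+h$. By (2), (9) and (10),
$$g(Y(s))\le c_k+h^2+\big(C_*\omega(s)-\lambda\big)D(s)+C_*h\,\omega(s)\le c_k+C\beta .$$
This holds for both candidates. Since $k+i+2\le n$, Lemma 6.3 applies at $(t_{k+i},X_{k+i})$ and proves (11).

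**Step 4.** From (5) and (11), induction on $i$ gives
$$\bar c_{k+j}\le\bar c_k+C\beta+j\big(Ch\,\omega(h)+\delta\big).$$
If (a) or (b) holds, then $\beta\le(j+1)h\,\omega(h)\le2jh\,\omega(h)$ by (1).

Start at $k=0$ and form consecutive blocks until the index $n-1$ is reached. Every block except possibly the last one satisfies (a) or (b). The term $C\beta$ of the last block and the final step add at most $Ch$. Therefore $\bar c_n-c_0\le C\omega(h)+n\delta$, and (4) concludes the proof. □

**Remark 6.4.** The pest control model of [8] has two control values and a quadratic $\psi$. Its trajectories from a positive initial state stay in a compact subset of the open quadrant, so the growth condition in (H₁) can be restored by a cutoff. Exact reconstruction therefore gives binary ε-Pareto solutions of that model with $\varepsilon=O(h)$.

## 7 Reconstruction with look-ahead

For a compact set $V\subset\mathbb R^d$, Schneider's nonconvexity index [19, 10] is
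$$\operatorname{ind}V=\min\{\mu\ge0:\ V+\mu\operatorname{co}V\text{ is convex}\}.$$
We have $\mu\ge\operatorname{ind}V$ if and only if $V+\mu\operatorname{co}V=(1+\mu)\operatorname{co}V$. The index vanishes exactly for convex sets. A convex combination of $q$ points has a weight at least $1/q$. Hence $\operatorname{ind}V\le\#V-1$ and, by Carathéodory's theorem, $\operatorname{ind}V\le d$.

Fix $\mu\ge0$. The *μ-look-ahead rule* with tolerance $\delta$ chooses $(u_k,\xi_k)\in U\times\operatorname{co}F(X_k,U)$ minimizing, up to $\delta$,
$$w\big(t_{k+1}+\mu h,\ X_k+hF(X_k,u)+\mu h\,\xi\big).\tag{12}$$
Only $u_k$ is applied. In the last steps, where $t_{k+1}+\mu h>T$, the control is arbitrary. For $\mu=0$ this is the first rule of Remark 4.2.

**Theorem 7.1.** *Assume (H₁)-(H₄), and let $\mu\ge\operatorname{ind}F(X,U)$ for all $X$. Every control produced by the μ-look-ahead rule with tolerance $\delta$ satisfies*
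$$e(\mathbf u^h)\le Ch+n\delta,$$
*uniformly for $(x,z)$ in bounded sets. In particular, this holds for $\mu=\min(N+1,\#U-1)$.*

*Proof.* Let $b_k$ be the value of (12) at $(u_k,\xi_k)$, so that $|b_k-c_k|\le Ch$. Suppose that $t_{k+2}+\mu h\le T$, and let $Y^*$ be almost optimal from $(t_{k+1}+\mu h,\ X_{k+1}+\mu h\xi_k)$.

Both $\xi_k$ and the mean velocity of $Y^*$ on $[0,h]$ are within $Ch$ of $\operatorname{co}V$, where $V=F(X_{k+1},U)$. So $Y^*(h)$ is within $Ch^2$ of the set
$$X_{k+1}+(1+\mu)h\operatorname{co}V=X_{k+1}+hV+\mu h\operatorname{co}V .$$
This is the set examined at step $k+1$. By (2), $b_{k+1}\le b_k+Ch^2+\delta$. We sum over $k$ and use (4), which also bounds the loss in the last $\lceil\mu\rceil$ steps. □

The next result shows that the condition on $\mu$ cannot be weakened for any set of velocities.

**Theorem 7.2.** *Let $U\subset\mathbb R^M$ be compact and $0\le\mu<\operatorname{ind}U$. Take the state $(s,y,r)\in\mathbb R\times\mathbb R^M\times\mathbb R$, with $f=(1,u,0)$, $\ell=0$, $T=1$ and $z=0$. There is a Lipschitz function $\varphi=\psi$ with the following property. For $h=2^{-j}$ with $j$ large, and $x=(0,0,h)$, the μ-look-ahead rule with $\delta=0$ can produce a control that is not $\frac12$-Pareto. If $\mu=0$, or if $U$ is affinely independent, this is true of every control it produces.*

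*Proof.* **Step 1.** We construct a path that avoids the points examined by the rule. After a change of variables $y\mapsto y-su_0$ with $u_0\in U$, we may assume $0\in U$. Let $K=\operatorname{co}U$ and $V_\mu=U+\mu K$. Choose $\kappa\in K$ with $(1+\mu)\kappa\notin V_\mu$.

Since $\mu K\subset V_\mu$, there is a linear form $l$ with $(1+\mu)l(\kappa)>\mu\max_Kl\ge0$. Normalize it by $l(\kappa)=1$, and let $v\in U$ maximize $l$ on $K$, so that $l(v)\ge1$. Define
$$\pi(\sigma)=(\mu+\sigma)\kappa\quad(0\le\sigma\le1),\qquad \pi(\sigma)=(1+\mu)\kappa+(\sigma-1)v\quad(\sigma\ge1).$$
Then $\pi(1)\notin V_\mu$. For integers $i\ge2$ we have $l(\pi(i))>(1+\mu)l(v)$, so $\pi(i)\notin V_\mu$ as well.

The closed set
$$\mathcal T=\{(k+\sigma,\pi(\sigma)):\ k\in\mathbb Z,\ \sigma\ge0\}$$
therefore meets $\{k\}\times V_\mu$ only at $(k,\mu\kappa)$. Since $l(\pi(\sigma))\ge\mu+\sigma$, near this point $\mathcal T$ is a single segment with direction $(1,\kappa)$. Put $d=\min(1,\operatorname{dist}(\cdot,\mathcal T))$. By this transversality and the compactness of $V_\mu$, there is $\Lambda>0$ such that
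$$\Lambda\,d(k,\eta)>l(\eta-\mu\kappa)\qquad\text{for }k\in\mathbb Z,\ \eta\in V_\mu\setminus\{\mu\kappa\}.\tag{13}$$

**Step 2.** For $h=2^{-j}$, $j\ge0$, define
$$\psi(s,y,h)=s-l(y)+\Lambda h\,d(s/h-\mu,\ y/h).$$
Interpolate linearly in $r$ between these values. Set $\psi=s-l(y)$ for $r\le0$ and $\psi=\psi(s,y,1)$ for $r\ge1$. The functions $\psi(\cdot,\cdot,h)$ are uniformly Lipschitz and differ from $s-l(y)$ by at most $\Lambda h$. Hence $\psi$ is Lipschitz.

**Step 3.** Suppose that the state at step $k$ is $(kh,0,h)$. The rule examines the states $((k+1+\mu)h,\,h\eta,\,h)$ with $\eta\in V_\mu$. If $\eta\ne\mu\kappa$, then $w\ge\psi>(k+1)h$ by (13). If $\eta=\mu\kappa$, then $\psi=(k+1)h$, and $\psi$ does not increase along the relaxed trajectory given by $h\pi$. So $w=(k+1)h$ at this point.

Thus $(u_k,\xi_k)=(0,\kappa)$ is a minimizer. With this choice, $y=0$ until the last $\lceil\mu\rceil$ steps, and $J(\mathbf u^h)\ge(1-Ch)\mathbf 1$. The constant control $v$ has $J\le\Lambda h\mathbf 1$, so $\mathbf u^h$ is not $\frac12$-Pareto for small $h$.

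Finally, every minimizer satisfies $u_k+\mu\xi_k=\mu\kappa$. For $\mu=0$ this forces $u_k=0$. If $U$ is affinely independent and $u_k\ne0$, the barycentric coordinate of $\kappa$ at $u_k$ is at least $1/\mu$. This gives $(1+\mu)\kappa\in u_k+\mu K$, a contradiction. □

In particular, for Lipschitz $\psi$ the one-step rule need not converge uniformly, even with two control values.

## 8 Examples

In this section all reconstructions are exact. By Proposition 2.2, a control that is not ε-Pareto has error at least $\varepsilon$.

Order one is the best possible for controls that are constant on the grid. Indeed, take $U=\{0,1\}$, $f=u$, $\ell=1-u$, $\varphi=0$, $\psi(y)=y$, $x=0$ and $T=1$. The objective values are $(1-a,a)$ with $a=\int_0^1\mathbf u$. For $z=(\frac12,\frac12)$ and odd $n$, every such control has error at least $h/2$.

### 8.1 A convex cost without convergence

Let $N=2$, $\varphi=0$, $\psi(y)=|y_1|+y_2$ and $x=z=0$. Two control values have $f=(\pm1,0)$ and $\ell=0$. The third has $f=(0,\frac12)$ and $\ell=\frac12$.

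The convexified system can stay at rest at no cost. Hence $w=\psi(y)\vee(-\zeta)$ and $\mathcal F^\#(x)=\{(0,0)\}$. After $k$ steps with the third control, $w=kh/2$. The first two controls would raise this value by $h$, and the third raises it by $h/2$. So the third is always chosen, and
$$J(\mathbf u^h)=(T/2,T/2)\qquad\text{for every }h .$$
The mechanism is the one that stalls coordinate descent at a kink of a convex function [20].

### 8.2 Three control values

Let $\omega$ be a modulus and $\Omega(s)=\int_0^{|s|}\omega$. Take $U=\{A,B,I\}$, $\varphi=0$, $\psi=y_2-\Omega(y_1)$, and the following dynamics, where $r$ is specified below.

| Control | $\dot y_1$ | $\dot y_2$ | $\ell$ |
|---|---|---|---|
| $A$ | $0$ | $-1$ | $1$ |
| $B$ | $1$ | $0$ | $0$ |
| $I$ | $0$ | $r$ | $r$ |

In both cases of the next proposition, (H₁)-(H₄) and (H$_\omega$) hold.

**Proposition 8.1.**

*(i) Let $T=1$, and let $r=y_3$ be a third state variable with $\dot y_3=0$. For every small $h$ there are $x$, in a fixed bounded set, and $z\in\mathcal F^\#(x)$ such that the one-step reconstruction is unique and is not ε-Pareto for $\varepsilon=\omega(\tau_h)/10$.*

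*(ii) Let $\omega(s)=s$, $r=|y_1|/4$, $T=7$, $x=(-1,\frac12)$ and $z=(\frac12,0)$. Then $z\in Z(x)\cap\mathcal F^\#(x)$. If $1/h$ is a large odd integer, every one-step reconstruction satisfies $J(\mathbf u^h)\ge z+\frac14\sqrt h\,\mathbf 1$.*

Thus Theorem 5.1 is sharp for every modulus. For $\omega(s)=s$, the data in (i) are polynomial in the state. In (ii), the initial state and the target do not depend on $h$.

*Proof.* (i) Write $\tau=\tau_h$, and let $\sigma>0$ solve $\Omega(\sigma)=h/2$. Since $s\omega(s)/2\le\Omega(s)\le s\omega(s)$, we have $\tau/2\le\sigma\le\tau$. Set
$$r=\omega(\tau)/8,\qquad x=(-\sigma,h/2,r),\qquad z=(h/2,0).$$
For small $h$ we have $r<1/2$ and $\sigma-h\ge\tau/4$. By (1),
$$\Omega(\sigma)-\Omega(\sigma-h)\ge h\,\omega(\tau/4)\ge2rh .\tag{14}$$

Using $A$ for a time $h/2$ and then $B$ gives $J=z$. Every control has $\Psi\ge\psi(x)=0$. If its trajectory reaches $y_1=0$, then $\Phi+\Psi\ge h/2$. Otherwise it uses $B$ for a time less than $\sigma$, and $\Phi\ge r(1-\sigma)\ge h/2$. Hence $z\in\mathcal F^\#(x)$.

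After $k$ steps with $I$ we have $\psi=rkh$ and $\zeta=h/2-rkh$. The same control as above, together with $w\ge\psi$, shows that $w=rkh$. At the next step:

- $I$ gives the value $rkh+rh$;
- $B$ gives at least $rkh+2rh$, by (14) and $w\ge\psi$;
- $A$ gives at least $rkh+h/2$, because $w\ge-\zeta$.

So (5) forces $I$ at every step, and $J(\mathbf u^h)=(r,r)$. Finally, $r-h/2\ge\omega(\tau)/10$ for small $h$.

(ii) **Step 1.** We show that, for $t\le3$, $-1\le y_1\le0$ and $|y_2|,|\zeta|\le1$,
$$w=\psi(y)\vee\frac{y_2-\zeta}{2}\vee(-\zeta).\tag{15}$$
This value is attained by using $A$ for a time $\frac12(y_2+\zeta)^+$ and then $B$. The first and third terms are clearly lower bounds.

For the second term, note that the auxiliary cost of a trajectory is at least the value of $(\psi-\zeta)/2$ at any time. Moreover, $y_2-\zeta$ is constant under $A$ and $B$, and grows at rate $|y_1|/2$ under $I$. This proves the bound if the trajectory reaches $y_1=0$. If it does not, it uses $B$ for a time at most $1$, and there are two cases.

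- It uses $I$ for a time at least $1$. Then $y_2-\zeta$ gains at least $|y_1(T)|/2\ge y_1(T)^2/2$, and the bound follows at time $T$.
- It uses $A$ for a time at least $2$. Then its cost is at least $2-\zeta\ge1\ge(y_2-\zeta)/2$.

This proves (15). The control above attains $z$ from $x$. Since $\Psi\ge0$, and $w(0,x,\zeta,0)>0$ for $0\le\zeta<\frac12$, we have $z\in\mathcal F^\#(x)$.

**Step 2.** We have $c_0=0$. While $\bar c_k=0$ and some candidate has value $0$, such a candidate must be chosen. By (15) it is not $I$. During this phase $y_2=\zeta\in h(\mathbb Z+\frac12)$, so $c_k=0$ implies $\zeta\ge h/2$ and $y_1\le-\sqrt h$.

The candidate $A$ has value $0$ unless $\zeta=h/2$. So the phase ends, before time $3/2$, at a point where
$$y_2=\zeta=h/2,\qquad \sqrt h\le|y_1|<\sqrt h+h .$$

From then until time $3$, a step with $I$ adds $h|y_1|/4$ to all three terms of (15). A first step with $B$ raises $w$ by $O(h^{3/2})$ and makes $\psi$ the largest term. A second step with $B$ would raise $w$ by $h|y_1|-h^2/2$, and a step with $A$ by at least $h/2-O(h^{3/2})$. Both amounts exceed $h|y_1|/4$, so (5) excludes these steps.

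Hence $I$ is used for a time at least $3/2-h$, with $r\ge(\sqrt h-h)/4$. Each cost exceeds its target by at least $\frac38\sqrt h-O(h)$. □

### 8.3 Two control values

**Proposition 8.2.** *For every modulus $\omega$ there is a problem with two control values, satisfying (H₁)-(H₄) and (H$_\omega$), with the following property. For $z=0$, a sequence $h_j\to0$ and a bounded sequence of initial states, the one-step reconstruction is unique and is not ε-Pareto for any $\varepsilon<\omega(h_j)$.*

*Proof.* Let $N=2$, $T=1$, $U=\{1,-\frac12\}$, $f=(u,0)$, $\ell=0$ and $\varphi=\psi$. Choose $h_j=1/n_j$ with $\omega(h_j)\le16^{-j}$. Let $\Theta(s)=s+2\sin^2(\pi s)$, and let $b$ be smooth and supported in $(\frac12,2)$, with $b(1)=1$. Define
$$\psi(y)=\sum_{j\ge1}b(4^jy_2)\,h_j\,\omega(h_j)\,\Theta(y_1/h_j).$$

On a bounded set, the $j$-th term is $O(4^{-j})$ in $C^1$. Its second derivatives involving $y_2$ are bounded uniformly in $j$. Its $y_1$-derivative has, in the variable $y_1$, the modulus of continuity $C\omega(h_j)\min(1,s/h_j)\le C\omega(s)$. The supports are disjoint, so (H$_\omega$) holds.

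The convexified system can stay at rest, so $w=\psi$ when $\zeta=0$. Take $x=(0,4^{-j})$ and $h=h_j$. At $y_1=kh$, the controls $1$ and $-\frac12$ give the values $(k+1)h\,\omega(h)$ and $(k+\frac32)h\,\omega(h)$. Thus $u_k=1$ for all $k$, and $J(\mathbf u^h)=\omega(h)\mathbf 1$. Since $(0,0)\in\overline{Z(x)}$, the assertion follows. □

## 9 Conclusion

When $\psi$ is $C^1$, one-step reconstruction from the exact auxiliary value function approaches every point of the relaxed Pareto front by ε-Pareto solutions of the original problem. No convexity and no existence of minimizers are required. For $\psi\in C^{1,1}$ the worst-case order is $1$ with two control values and $1/2$ with three, and for Lipschitz $\psi$ convergence can fail. Looking at most $N+2$ steps ahead restores order one under (H₁)-(H₄) alone.

The estimates contain the term $n\delta$, so they keep these orders only if $w$ is computed accurately enough, for instance within $O(h^2)$ for order one. We have not determined the behavior of the one-step rule for two control values and a convex nonsmooth $\psi$, since the cost constructed in Theorem 7.2 is not convex.
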